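\documentclass[11pt, a4paper, notitlepage]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Li}{\operatorname{Li}_2}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\phi_{emp}}
\newcommand{\convd}{\stackrel{\mathcal D}{\rightarrow}}
\newcommand{\convp}{\stackrel{\operatorname{P}}{\rightarrow}}

\begin{document}
\title{Decompounding under Gaussian noise: the exact range of asymptotic normality and the limit laws beyond it}
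\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum of a compound Poisson process and a Brownian motion with variance $\sigma^2$ is observed at times $1,\ldots,n$. The jump size density is estimated by Fourier inversion, up to frequency $1/h$, of the logarithm of the empirical characteristic function. Under a logarithmic tail condition we find the limit laws of this estimator over its whole range of consistency. They are all described by the dilogarithm of one complex normal variable, and they are normal if and only if $ne^{-\sigma^2/h^2}\to\infty$. For heavier tails the estimator breaks down earlier, and we find the critical exponent. A modified estimator has the same limit laws for every jump size density, with the intensity, volatility and drift unknown.
\end{abstract}

\section{Introduction}

Consider a L\'evy process made up of a drift $\gamma$, a Brownian motion with variance $\sigma^2>0$ per unit time, and an independent compound Poisson process with intensity $\lambda>0$ and jump size density $f$. Its increments $X_1,\ldots,X_n$ over unit intervals are independent copies of
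\[
X=\gamma+\sigma Z+\sum_{j=1}^{N}W_j .
\]
Here $Z$ is standard normal, $N$ is Poisson with mean $\lambda$, the $W_j$ have density $f$, and all these variables are independent. The characteristic function of $X$ is $\phi_X=e^{\psi}$, where
\[
\psi(t)=p(t)+\lambda\phi_f(t),\qquad p(t)=-\lambda+i\gamma t-\sigma^2t^2/2,
\]
and $\phi_f$ is the characteristic function of $f$. For $\sigma=0$ the recovery of the jump law is the decompounding problem of \citet{bugr} and \citet{egs}. The version with $\sigma>0$ was studied by \citet{g07}.

Let $\pe(t)=n^{-1}\sum_{j=1}^ne^{itX_j}$, let $h=h_n$ be a bandwidth, and put $T=1/h$. We write $\log$ for the principal branch of the logarithm, and $\Log\pe$ for the distinguished logarithm, that is, the continuous one which vanishes at $t=0$. The estimator of \citet{g07} and its truncated version are
\begin{equation}\label{est}
\begin{split}
f_{nh}(x)&=\frac1{\pi\lambda}\re\int_0^Te^{-itx}\{\Log\pe(t)-p(t)\}\,dt,\\
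\hat f_{nh}(x)&=(f_{nh}(x)\wedge M_n)\vee(-M_n),
\end{split}
\end{equation}
with $M_n$ a positive multiple of $\log n$. The main theorem of that paper is the convergence
\begin{equation}\label{AN}
\frac{\sqrt n}{he^{\sigma^2/(2h^2)}}\bigl(\hat f_{nh}(x)-\mu_n\bigr)\convd
\mathcal N\Bigl(0,\frac{e^{2\lambda}}{2\pi^2\lambda^2\sigma^4}\Bigr)
\end{equation}
with $\mu_n=\ex\hat f_{nh}(x)$. It is proved for $\gamma=0$, $\sigma=1$ and known $\lambda$, assuming that $\phi_f$ is integrable, that $f$ has a moment of order larger than $3/2$, and that $h\sim(\log n)^{-\beta}$ with $0<\beta<1/2$. For these bandwidths the bias prevents centring at $f(x)$. Unknown $\lambda$ and data-dependent bandwidths are left open there.

Risk bounds for an unknown L\'evy triplet, under moment conditions, are given by \citet{nr09} and \citet{g09,g12}. The limit theorems of \citet{nickl} and \citet{coca} exclude a Gaussian component, and those of \citet{kato} concern high frequency data. The closest distributional result known to us is due to \citet{soehl}. In a white noise model for option prices he proves joint asymptotic normality of the estimators of \citet{br}, allowing positive volatility. To centre at the true values, he selects the cut-off from a known or separately estimated volatility.

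Both \citet{g07} and \citet{soehl} work where the relative error of the estimated characteristic function tends to zero uniformly up to the cut-off, and both linearise the logarithm. The linear term is then governed by frequencies near the cut-off, as \citet{eu} had found for supersmooth deconvolution. We use this localisation too, but we keep the logarithm. This gives the exact range of \eqref{AN} and the limit laws outside it. We also show how heavy the tails of $f$ can be before the distinguished logarithm fails.

That failure is avoided by a second estimator, which uses none of $\gamma,\sigma,\lambda$. Fix $0<a<b<1$. Put $L(0)=0$, and define $L$ on $(0,bT]$ recursively by
\begin{equation}\label{L1}
L(t)=L(kh)+\log\frac{\pe(t)}{\pe(kh)},\qquad kh<t\le(k+1)h .
\end{equation}
Let $\Pi g$ be the best approximation to $g$ in $L^2[aT,bT]$ by a polynomial $c_0+ic_1t+c_2t^2$ with real $c_0,c_1,c_2$. Define $\hat p$, and with it estimators of the three parameters, by
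\[
\hat p(t)=\Pi L(t)=-\hat\lambda+i\hat\gamma t-\hat\sigma^2t^2/2 .
\]
Fitting a quadratic to the logarithm is the idea of \citet{br}. We also use the fit to select the branch at the highest frequencies:
\begin{equation}\label{L2}
L(t)=\hat p(t)+\log\bigl(\pe(t)e^{-\hat p(t)}\bigr),\qquad bT<t\le T .
\end{equation}
The second estimator, set to zero if $\hat\lambda=0$, is
\begin{equation}\label{est2}
\tilde f_{nh}(x)=\frac1{\pi\hat\lambda}\re\int_0^Te^{-itx}\{L(t)-\hat p(t)\}\,dt .
\end{equation}

The following two conditions are assumed only where they are mentioned.

\begin{cnd}\label{ch}
The bandwidth satisfies $h\to0$ and $\sigma^2h^{-2}\le\log n+o((\log n)^{1/4})$.
\end{cnd}

\begin{cnd}\label{cf}
For a given $\kappa>0$, $\pr(|W_1|>y)=O((\log y)^{-\kappa})$ as $y\to\infty$.
\end{cnd}

A finite moment of any positive order implies Condition \ref{cf} for every $\kappa$.

Section \ref{results} states the results, Section \ref{examples} specialises them to two classes of densities, and Section \ref{proofs} gives the proofs.

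\section{Main results}\label{results}

We first note that the logarithms above exist for every bandwidth.

\begin{prop}\label{nozero}
If $n\ge3$, then almost surely $\pe$ has no real zero.
\end{prop}

The natural centring for $f_{nh}$ is
\[
f_h(x)=\frac1\pi\re\int_0^Te^{-itx}\phi_f(t)\,dt .
\]
When $\phi_f$ is integrable we take $f$ continuous, and then $f_h\to f$ uniformly. Define
\[
\eps_n=\frac{e^{\lambda+\sigma^2/(2h^2)}}{\sqrt n},\qquad
\ell_n=\log(1+\eps_n),\qquad
\xi_n=\frac1{\eps_n}\Bigl(\frac{\pe(T)}{\phi_X(T)}-1\Bigr).
\]
Thus $\eps_n$ is the size of the relative error of $\pe$ at the cut-off. Let $\xi$ be a complex random variable with independent $\mathcal N(0,1/2)$ real and imaginary parts. Let $\Li(z)=-\int_0^1u^{-1}\log(1-uz)\,du$ be the dilogarithm.

\begin{thm}\label{main}
Assume Condition \ref{ch}, and Condition \ref{cf} with $\kappa>1$. Put
\[
U_n(x)=\frac{\pi\lambda\sigma^2}{h}\bigl(f_{nh}(x)-f_h(x)\bigr).
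\]
Then $\xi_n\convd\xi$ and, uniformly for $x$ in bounded sets,
\begin{equation}\label{expansion}
U_n(x)=-\re\bigl\{e^{-ix/h}\Li(-\eps_n\xi_n)\bigr\}+o_P(\ell_n).
\end{equation}
For fixed $x$ the following statements hold, also along subsequences.

(i) If $\eps_n\to0$, then $U_n(x)/\eps_n\convd\mathcal N(0,1/2)$.

(ii) If $\eps_n\to c\in(0,\infty)$ and $e^{ix/h}\to e^{i\vartheta}$, then
\[
U_n(x)\convd-\re\bigl\{e^{-i\vartheta}\Li(-c\xi)\bigr\}.
\]

(iii) If $\eps_n\to\infty$ and $e^{ix/h}\to e^{i\vartheta}$, then
\[
\frac{U_n(x)}{\log\eps_n}-\frac12\cos(x/h)\log\eps_n\convd\cos\vartheta\,\log|\xi|+\sin\vartheta\,\arg\xi .
\]
The limits in (ii) and (iii) are nondegenerate and not normal. All statements remain true with $\hat f_{nh}$ in place of $f_{nh}$.
\end{thm}

Every subsequence has a further subsequence falling under one of the three cases. In (iii), $-2\log|\xi|$ has the Gumbel law and $\arg\xi$ is an independent uniform variable on $(-\pi,\pi)$.

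\begin{cor}\label{iff}
Assume Condition \ref{cf} with $\kappa>1$, and let $h\to0$ at any rate.

(i) For each $x$, \eqref{AN} holds with some constants $\mu_n$ if and only if $ne^{-\sigma^2/h^2}\to\infty$. In that case one can take $\mu_n=f_h(x)$.

(ii) Let $\phi_f$ be integrable. Then $\hat f_{nh}(x)\convp f(x)$ for all $x$ if and only if Condition \ref{ch} holds.
\end{cor}

For $\kappa<1$ the admissible range of bandwidths is smaller.

\begin{thm}\label{heavy}
Let $0<\kappa<1$.

(i) Assume Condition \ref{cf}. If $h\to0$ and $n^{2\kappa/(1+\kappa)}e^{-\sigma^2/h^2}\to\infty$, then \eqref{AN} holds with $\mu_n=f_h(x)$.

(ii) Suppose that for some $c,C>0$, all $x$ and all large $y$,
\begin{equation}\label{tails}
f(x)\le\frac{C}{(e+|x|)\log^{1+\kappa}(e+|x|)},\qquad \pr(|W_1|>y)\ge\frac{c}{(\log y)^{\kappa}} .
\end{equation}
Assume Condition \ref{ch} and $\liminf\sigma^2h^{-2}/\log n>2\kappa/(1+\kappa)$. Then for Lebesgue almost every $x$,
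\[
\limsup_{n\to\infty}\pr(|f_{nh}(x)|>n)>0 .
\]
At such points $\hat f_{nh}(x)$ is not bounded in probability, and it is not asymptotically normal under any centring and scaling.
\end{thm}

Part (ii) applies, for instance, to the smooth density proportional to $(e^2+x^2)^{-1/2}\log^{-1-\kappa}(e^2+x^2)$. The next proposition permits centring at the mean.

\begin{prop}\label{mean}
In the setting of Theorem \ref{main}(i) or Theorem \ref{heavy}(i), suppose that $\eps_n^2\log\log n\to0$. Then \eqref{AN} holds with $\mu_n=\ex\hat f_{nh}(x)$.
\end{prop}

\begin{rem}
The bandwidths of \citet{g07} satisfy $e^{1/h^2}=n^{o(1)}$. Theorem \ref{heavy}(i) and Proposition \ref{mean} therefore contain his theorem. They remove the integrability of $\phi_f$ and replace the moment of order larger than $3/2$ by Condition \ref{cf} with any $\kappa>0$. Corollary \ref{iff}(ii) also shows that consistency persists for some bandwidths at which the normalising factor in \eqref{AN} tends to zero.
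\end{rem}

\begin{rem}
Logarithmic tail conditions are known to govern weak convergence of $\sqrt n(\pe-\phi_X)$, see \citet{csorgo} and \citet{marcus}, and they appear in noiseless decompounding in \citet{coca}. Failure of that convergence does not in itself spoil an integral such as \eqref{est}. The cause of Theorem \ref{heavy}(ii) is that $\pe$ comes within $1/n$ of the origin, and the largest observation then winds it around the origin a very large number of times.
\end{rem}

We turn to the estimator \eqref{est2}. Put $p_h=\Pi\psi$, $\lambda_h=-p_h(0)$ and
\[
f_h^*(x)=\frac1{\pi\lambda_h}\re\int_0^Te^{-itx}\{\psi(t)-p_h(t)\}\,dt .
\]

\begin{thm}\label{unknown}
Let $f$ be any probability density and assume Condition \ref{ch}. Then $\lambda_h\to\lambda$, and $\hat\lambda,\hat\gamma,\hat\sigma^2$ are consistent. The expansion \eqref{expansion} and statements (i)--(iii) of Theorem \ref{main} hold for
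\[
U_n(x)=\frac{\pi\lambda_h\sigma^2}{h}\bigl(\tilde f_{nh}(x)-f_h^*(x)\bigr).
\]
If $\phi_f$ is integrable, then $\sup_x|f_h^*(x)-f(x)|=O\bigl(\int_{a/h}^\infty|\phi_f(t)|\,dt\bigr)$.
\end{thm}

The bandwidth can now be selected from the data, close enough to the threshold to make the bias negligible. We stop when $|\pe|$ reaches a multiple of its noise level, a principle used for risk bounds by \citet{dk}. Let $r_n\to\infty$ with $r_n=O(n^r)$ for some $r<1/2$, and let $\eta=(\log n)^{-1/2}$. Put
\[
1/\hat h=\min\{k\eta:\ k\ge1,\ |\pe(k\eta)|\le r_n/\sqrt n\},\qquad
\hat\omega_n=\frac{\hat h}{\pi\hat\lambda\hat\sigma^2\sqrt n\,|\pe(1/\hat h)|}.
\]
Here $\hat\lambda$ and $\hat\sigma^2$ are computed with the bandwidth $\hat h$, and $\hat h=1$ if the set is empty.

\begin{cor}\label{driven}
Put $u_n=\sigma^{-1}\{\log(n/r_n^2)-2\lambda\}^{1/2}$ and suppose that
\begin{equation}\label{bias}
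r_nu_n\int_{a(u_n-1)}^\infty|\phi_f(t)|\,dt\to0 .
\end{equation}
Then $\hat\omega_n=O_P(r_n^{-1}(\log n)^{-1/2})$, and for every $x$ and every $y>0$,
\[
\frac{\tilde f_{n\hat h}(x)-f(x)}{\hat\omega_n}\convd\mathcal N(0,1/2),\qquad
\pr\Bigl(\sup_{\mathbb R}|\tilde f_{n\hat h}-f|\le y\,\hat\omega_n\Bigr)\to1-e^{-y^2}.
\]
\end{cor}

\begin{rem}
The second limit is the counterpart of the Rayleigh law found by \citet{eg} for linear deconvolution. All our statements are for fixed $(\gamma,\sigma,\lambda,f)$. The choice of $r_n$ reflects a lower bound on the smoothness of $f$, and we make no claim of adaptation to smoothness.
\end{rem}

\section{Examples}\label{examples}

Take $\lambda=\sigma=1$ and standard normal jumps, as in the simulation of \citet{g07}. Then $|f_h-f|\le he^{-1/(2h^2)}$. If $h^{-2}=\alpha\log n$ with $1/2<\alpha<1$, this is $o(h\eps_n)$. Hence \eqref{AN} holds with $\mu_n=f(x)$, and the error is of order $n^{-(1-\alpha)/2}(\log n)^{-1/2}$. When the parameters are unknown, \eqref{bias} holds for $r_n=n^r$ with $0<r<a^2/(2+2a^2)$. Taking $a$ close to one, we again reach every exponent below $1/4$.

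The threshold is not far from the bandwidths used in practice. The values $n=5000$ and $h=0.5$ of that simulation give $\eps_n\approx0.28$, while $h\approx0.39$ already gives $\eps_n=1$.

Next let $\int|t|^s|\phi_f(t)|\,dt<\infty$ for some $s>1$, with no condition on the tails of $f$. Then \eqref{bias} holds for $r_n=(\log n)^{(s-1)/2}$, and Corollary \ref{driven} gives asymptotically exact confidence intervals and bands of width $O_P((\log n)^{-s/2})$. The single choice $r_n=\log\log n$ is valid for all $s>1$, at the price of a larger width.

\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants which may depend on the model and on $a,b$, and may change between occurrences. We take $n$ large. ``With high probability'' means with probability tending to one. Put
\begin{gather*}
\eps(t)=n^{-1/2}e^{\lambda+\sigma^2t^2/2},\qquad G_n(t)=\sqrt n\,(\pe(t)-\phi_X(t)),\\
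\xi_n(t)=e^{-i\gamma t-\lambda\phi_f(t)}G_n(t),\qquad D(t)=\frac{\pe(t)}{\phi_X(t)}-1=\eps(t)\xi_n(t).
\end{gather*}
Thus $\eps_n=\eps(T)$ and $\xi_n=\xi_n(T)$. The factor multiplying $G_n$ is uniformly continuous, and its modulus lies in $[e^{-\lambda},e^\lambda]$ and tends to one as $t\to\infty$. We shall often use
\begin{equation}\label{decay}
\eps(t)\le\eps(u)e^{-\sigma^2u(u-t)/2}\quad(0\le t\le u),\qquad \eps_n\le(\ell_n\wedge1)e^{\ell_n}.
\end{equation}
Since $s\wedge1\le2s/(1+s)$, we also have
\begin{equation}\label{mass}
\frac1h\int_0^T(\eps(t)\wedge1)\,dt\le\int_0^\infty(\eps_ne^{-\sigma^2v/2}\wedge1)\,dv\le\frac{4\ell_n}{\sigma^2}.
\end{equation}
Finally, $2\log\eps_n=\sigma^2T^2-\log n+2\lambda$. It follows that, when $h\to0$, Condition \ref{ch} is equivalent to $\ell_n=o(\sqrt T)$. Indeed, either of them forces $T\asymp\sqrt{\log n}$ along those $n$ for which $\eps_n>1$, and the other $n$ impose no restriction.

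\begin{proof}[Proof of Proposition \ref{nozero}]
The map $y\mapsto\sum_je^{iy_j}$ from $\mathbb R^n$ to $\mathbb C$ has real rank two, except on the countably many lines where all $y_j-y_1\in\pi\mathbb Z$. Its zero set is therefore covered by countably many smooth manifolds of dimension at most $n-2$. The real multiples of its points form a Lebesgue null set. If $\pe$ has a real zero, then $(X_1,\ldots,X_n)$ lies in this set. But this vector has a density.
\end{proof}

The next three lemmas hold for every density $f$.

\begin{lem}\label{basic}
(i) For each $k\ge1$, $\sup_{n,t}\ex|\xi_n(t)|^k<\infty$.

(ii) If $t_n\to\infty$, then $\xi_n(t_n)\convd\xi$. If $t_n-t_n'\to0$, then $\xi_n(t_n)-\xi_n(t_n')\convp0$.

(iii) For $n\ge3$, $t\ge1$, $z\in\mathbb C$ and $\delta>0$, $\pr(|\xi_n(t)-z|\le\delta)\le C\delta$.
\end{lem}

\begin{proof}
Part (i) follows from Hoeffding's inequality. As $t\to\infty$,
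\[
\ex|G_n(t)|^2=1-|\phi_X(t)|^2\to1,\qquad \ex G_n(t)^2=\phi_X(2t)-\phi_X(t)^2\to0 .
\]
The same limits hold for $\xi_n(t)$, so Lindeberg's theorem gives the first claim of (ii). The second follows from $\ex|G_n(t)-G_n(t')|^2\le2-2\re\phi_X(t-t')$.

For $t\ge1$, the law of $tX$ modulo $2\pi$ has the wrapped $\mathcal N(0,\sigma^2)$ law as a convolution factor. Its density is thus bounded away from zero and bounded in $C^1$, uniformly in $t$. Let $\chi_t(u)=\ex e^{iu\cos(tX)}$. The $C^1$ bound and van der Corput's lemma give $|\chi_t(u)|\le C|u|^{-1/2}$. The lower bound lets us split off a uniform component. With $J_0$ the Bessel function, this gives
\[
|\chi_t(u)|\le1-c+c|J_0(u)|\le e^{-c'(u^2\wedge1)}
\]
for some $c'>0$. Therefore
\[
\int|\chi_t(u)|^n\,du\le\int_{-1}^1e^{-c'nu^2}du+Ce^{-c'(n-3)}\int_1^\infty u^{-3/2}du\le Cn^{-1/2}.
\]
By Fourier inversion, $\re G_n(t)$ has a density bounded by $C$. This implies (iii).
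\end{proof}

\begin{lem}\label{logs}
For $s>0$ put $F_s(z)=\{\log(1+sz)-\log^+s\}/(s\wedge1)$. Then $\ex|F_s(\theta\xi_n(t))|^2\le C$, uniformly in $s>0$, $\theta\in[1,2]$, $t\ge1$ and $n\ge3$. In particular,
\begin{equation}\label{elog}
\ex|\log(1+s\xi_n(t))|\le C\log(1+s),\qquad t\ge1 .
\end{equation}
Moreover,
\begin{equation}\label{low}
\int_0^1|\log(1+D(t))|\,dt=O_P(n^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
We claim that
\[
|F_s(z)|\le C(1+|z|)^2\bigl(1+\log^-|z+1/s|\bigr).
\]
For $s\ge1$ this is clear, because $F_s(z)=\log(z+1/s)$. Let $s<1$. If $|1+sz|\ge1/2$, then $|\log(1+sz)|\le Cs|z|$. Otherwise $1/s\le2|z|$, and
\[
|F_s(z)|\le2|z|\bigl(\pi+\log(2|z|)+\log^-|z+1/s|\bigr).
\]
This proves the claim. By Lemma \ref{basic}(i) and (iii), both factors in the claimed bound have uniformly bounded moments of every order at $z=\theta\xi_n(t)$. The first assertion and \eqref{elog} follow.

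The empirical distribution converges weakly almost surely, so $\sup_{[0,1]}|D|\to0$. With high probability, therefore, $|\log(1+D)|\le2|D|$ on $[0,1]$. This gives \eqref{low}.
\end{proof}

The following lemma replaces the linearisation of the logarithm.

\begin{lem}\label{core}
Assume Condition \ref{ch} and put $s_v=\eps_ne^{-\sigma^2v}$. Then
\begin{equation}\label{core1}
\int_0^\infty\bigl|1_{\{v\le T^2\}}\log(1+D(T-hv))-\log(1+s_v\xi_n)\bigr|\,dv=o_P(\ell_n).
\end{equation}
Uniformly for $x$ in bounded sets,
\begin{equation}\label{core2}
\int_0^Te^{-itx}\log(1+D(t))\,dt=-\frac h{\sigma^2}e^{-ix/h}\Li(-\eps_n\xi_n)+o_P(h\ell_n).
\end{equation}
\end{lem}

\begin{proof}
Let $V=\sqrt T$, so that $\ell_n=o(V)$. For $v>V$ we bound the two logarithms separately. The frequencies $T-hv\in[0,1]$ in the first logarithm contribute $O_P(Tn^{-1/2})$, by \eqref{low}. This is $o_P(\ell_n)$, since $\ell_n\ge c(\eps_n\wedge1)$. By \eqref{elog} and \eqref{decay}, the rest has expectation at most
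\[
C\ell_n\int_V^\infty e^{\ell_n-\sigma^2v/2}\,dv=o(\ell_n).
\]

For $v\le V$ put $\zeta_{n,v}=e^{\sigma^2h^2v^2/2}\xi_n(T-hv)$. Then $D(T-hv)=s_v\zeta_{n,v}$, and the integrand in \eqref{core1} equals
\[
(s_v\wedge1)\,|F_{s_v}(\zeta_{n,v})-F_{s_v}(\xi_n)| .
\]
In view of \eqref{mass}, it suffices to show that
\begin{equation}\label{unif}
\sup_{0\le v\le V}\ex|F_{s_v}(\zeta_{n,v})-F_{s_v}(\xi_n)|\to0 .
\end{equation}
Take any sequence $v=v_n\in[0,V]$. Since $hV\to0$, Lemma \ref{basic} gives $\zeta_{n,v}-\xi_n\convp0$ and $\xi_n\convd\xi$.

For $0<\delta<1$, the set $\{z:|\im z|\ge\delta,\ |z|\le1/\delta\}$ has two convex components. On it $|F_s'|\le\delta^{-2}$ for all $s>0$. For $s\ge1$ this follows from $|z+1/s|\ge|\im z|$, and for $s<1$ from $|1+sz|\ge|\im z|/|z|$. Since $\im\xi\ne0$ almost surely, letting $\delta\to0$ shows that $F_{s_v}(\zeta_{n,v})-F_{s_v}(\xi_n)\convp0$. These differences are uniformly integrable by Lemma \ref{logs}. This proves \eqref{unif}, and hence \eqref{core1}.

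Substitute $t=T-hv$ in the left-hand side of \eqref{core2}. By \eqref{core1} it equals
\begin{equation}\label{core3}
he^{-ix/h}\int_0^\infty e^{ihvx}\log(1+s_v\xi_n)\,dv+o_P(h\ell_n),
\end{equation}
uniformly in $x\in\mathbb R$. By \eqref{elog} and \eqref{decay},
\[
\ex\int_0^\infty hv\,|\log(1+s_v\xi_n)|\,dv\le Ch\ell_n\int_0^\infty v\,(1\wedge e^{\ell_n-\sigma^2v})\,dv\le Ch\ell_n(1+\ell_n^2).
\]
This is $o(\ell_n)$, so for bounded $x$ we may replace $e^{ihvx}$ by one. The substitution $u=e^{-\sigma^2v}$ then gives \eqref{core2}.
\end{proof}

The tail condition is needed only to identify the distinguished logarithm with the principal one. Put $A_n=1$ if $\kappa>1$, and $A_n=n^{1/2-\kappa/(1+\kappa)}$ if $\kappa<1$.

\begin{lem}\label{maximal}
Assume Condition \ref{cf} with $\kappa\ne1$. Then
\[
\ex\sup_{0\le t\le u}|D(t)|\le CA_n\eps(u),\qquad u\ge1 .
\]
If $\kappa>1$ and $\delta_n\to0$, then also $\sup_{T-\delta_n\le t\le T}|\xi_n(t)-\xi_n|\convp0$.
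\end{lem}

\begin{proof}
If $|X|>y$, then $|\gamma+\sigma Z|>y/2$, or $N>\sqrt y/2$, or some jump exceeds $\sqrt y$ in modulus. Hence $\pr(|X|>y)=O((\log y)^{-\kappa})$.

Let $R_j=\exp(2^j)$, $I_0=\{|x|\le R_0\}$ and $I_j=\{R_{j-1}<|x|\le R_j\}$ for $j\ge1$. Write $G_n=\sum_jG_{n,j}$, where $G_{n,j}(t)$ is the empirical process evaluated at $e^{itx}1_{I_j}(x)$.

Theorem 2.14.1 of \citet{vw} bounds the expected supremum of the empirical process over a suitably measurable class with envelope $F$ by
\[
C\|F\|_{L^2(\pr)}\sup_Q\int_0^1\sqrt{1+\log N_Q(w\|F\|_{L^2(Q)})}\,dw .
\]
Here $Q$ runs over finitely supported probability measures, and $N_Q$ is the covering number of the class in $L^2(Q)$. Apply this to the real and imaginary parts of $e^{itx}1_{I_j}(x)$, with $t$ in any interval $K$ of length one and $F=1_{I_j}$. These classes are continuous in $t$, and their covering numbers are at most $1+R_j/w$. Thus
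\[
\ex\sup_K|G_{n,j}|\le C2^{j/2}\pr(X\in I_j)^{1/2}\le C2^{j(1-\kappa)/2}.
\]
For $\kappa>1$ we sum over all $j$. For $\kappa<1$ we sum over $j\le J$, where $2^J\asymp n^{1/(1+\kappa)}$, and bound the expected supremum of the remainder by $2\sqrt n\pr(|X|>R_J)\le CA_n$. In both cases $\ex\sup_K|G_n|\le CA_n$. Covering $[0,u]$ by the intervals $[u-k-1,u-k]$ and using \eqref{decay} gives the first assertion.

Let $\kappa>1$ and fix $J$. The derivative of $\sum_{j\le J}G_{n,j}$ has second absolute moment at most $R_J^2$ at each point. The expected oscillation of $G_n$ on an interval of length $\delta_n$ is therefore at most $\delta_nR_J+C2^{J(1-\kappa)/2}$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $u=T-\sqrt h$. By \eqref{decay}, $\eps(u)\le\exp(\ell_n-\sigma^2\sqrt T/2)\to0$. Lemma \ref{maximal} shows that, with high probability, $|D|<1$ on $[0,u]$. Its second assertion, together with $\xi_n\convd\xi$, shows that with high probability $\im D$ has no zero on $[u,T]$. On these events $1+D$ avoids $(-\infty,0]$ throughout $[0,T]$. Then $\Log\pe=\psi+\log(1+D)$, and
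\begin{equation}\label{repr}
f_{nh}(x)-f_h(x)=\frac1{\pi\lambda}\re\int_0^Te^{-itx}\log(1+D(t))\,dt .
\end{equation}
Now \eqref{expansion} follows from \eqref{core2}.

Statement (i) follows from $\Li(z)=z+O(|z|^2)$ and the rotational invariance of $\xi$. Statement (ii) follows from the continuous mapping theorem. For (iii) we use the inversion formula
\[
\Li(-z)+\Li(-1/z)=-\frac{\pi^2}6-\frac12\log^2z,\qquad z\notin(-\infty,0],
\]
see \citet{lewin}. When $\eps_n\to\infty$ it gives
\[
-\Li(-\eps_n\xi_n)=\tfrac12\log^2\eps_n+\log\eps_n\log\xi_n+O_P(1),
\]
and (iii) follows.

The limit in (ii) is nondegenerate, because $\re\{e^{-i\vartheta}\Li(-cz)\}$ is not constant near $z=0$. The inversion formula bounds its modulus by $C(1+|\xi|^{1/2})$, so its tails are too light for a normal law. The limit in (iii) has an exponential tail if $\cos\vartheta\ne0$, and is uniform otherwise.

Finally, the three cases show that
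\begin{equation}\label{cons}
f_{nh}(x)-f_h(x)=O_P(h\ell_n+h\ell_n^2)=o_P(1),
\end{equation}
uniformly on bounded sets. Since $|f_h|\le T=o(M_n)$, the truncation is inactive with high probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
(i) The condition means that $\eps_n\to0$, and the factor in \eqref{AN} equals $e^\lambda/(h\eps_n)$. Sufficiency is thus Theorem \ref{main}(i).

If $\eps_n\not\to0$, take a subsequence on which $\eps_n$ has a limit in $(0,\infty]$ and $e^{ix/h}$ converges. We may assume that on it either always $\eps_n\le T^4$ or always $\eps_n>T^4$. In the first case Condition \ref{ch} holds along the subsequence, and Theorem \ref{main} with the convergence of types theorem excludes a normal limit. In the second case $\log n\le CT^2$, so $M_n/(h\eps_n)\to0$. The left-hand side of \eqref{AN} is then a deterministic sequence plus $o(1)$, and has no nondegenerate limit.

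(ii) Sufficiency follows from \eqref{cons}. If Condition \ref{ch} fails, then $\log\eps_n\ge c\sqrt T$ along a subsequence. Define $\tau>0$ by $\eps(\tau)=1$, so that $\tau\to\infty$ and $\tau<T$. At $x=0$ only the real part of the logarithm enters \eqref{est}. Lemma \ref{logs}, with $s=\eps(t)$, and \eqref{decay} give
\[
\pi\lambda(f_{nh}(0)-f_h(0))=\int_0^T\log|1+D|\,dt=\int_\tau^T\log\eps(t)\,dt+O_P(T-\tau+1/\tau).
\]
Since $\log\eps(t)=\sigma^2(t^2-\tau^2)/2$, we have
\[
\int_\tau^T\log\eps(t)\,dt\ge\frac{(T-\tau)\log\eps_n}3\ge\frac{\log^2\eps_n}{3\sigma^2T}\ge\frac{c^2}{3\sigma^2}.
\]
The integral is thus bounded away from zero and dominates the remainder. As $f_h(0)\to f(0)$ and $M_n\to\infty$, the estimator is inconsistent at zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
In (i) we have $A_n\eps_n\to0$. By Lemma \ref{maximal}, \eqref{repr} holds with high probability, and we conclude as for Theorem \ref{main}(i).

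For (ii), let $\alpha=\liminf\sigma^2T^2/\log n$, so that $2\kappa/(1+\kappa)<\alpha\le1$. Fix $\beta$ with $1-\alpha/2<\beta<1/(1+\kappa)$. Then $1/2<\beta<(1-\beta)/\kappa$. Order the sample so that $|X_{(1)}|>\cdots>|X_{(n)}|$, and put
\[
Y_k=\log|X_{(k)}|,\qquad S_k(t)=\sum_{j\ge k}e^{itX_{(j)}},\qquad R=|X_{(2)}| .
\]

\emph{Step 1: most of the large observations are far apart.}
Let $\bar f$ be the upper bound for $f$ in \eqref{tails}. Given $N=k$, one of the $k+1$ terms $\gamma+\sigma Z,W_1,\ldots,W_k$ has modulus at least $|X|/(k+1)$. So the conditional density of $X$ is at most
\[
C(k+1)\bar f(x/(k+1))\le C(k+1)^4\bar f(x).
\]
The density $q$ of $X$ is therefore at most $C\bar f$. Considering the event $N=1$, we also get $\pr(\log|X|>y)\ge cy^{-\kappa}$ for $y\ge1$. Consequently $H(y)=-\log\pr(\log|X|>y)$ satisfies
\begin{equation}\label{hazard}
H'(y)\le C_0/y,\qquad y\ge1,
\end{equation}
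for some constant $C_0$. The variable $H(\log|X|)$ is standard exponential. By R\'enyi's representation of exponential order statistics, the variables
\[
E_k=k\{H(Y_k)-H(Y_{k+1})\},\qquad k<n,
\]
are independent and standard exponential.

Define $y_n$ by $e^{-H(y_n)}=n^{\beta-1}$, so that $y_n\ge cn^{(1-\beta)/\kappa}$. Let $m$ be the number of $k$ with $Y_k>y_n$. Then $m/n^\beta\convp1$. In particular, $R\ge e^{y_n}\ge e^{\sqrt n}$ with high probability.

Call $k$ \emph{free} if $|X_{(k)}|\ge n^3|X_{(k+1)}|$. If $k\le m\le2n^\beta$ and $k$ is not free, then by \eqref{hazard}
\[
E_k\le\delta_n:=\frac{6C_0n^\beta\log n}{y_n-3\log n}\to0 .
\]
The averages $k^{-1}\sum_{j\le k}1_{\{E_j\le\delta_n\}}$ form a reversed martingale with mean at most $\delta_n$. By Doob's inequality they are all below $1/10$ with probability at least $1-10\delta_n$. Thus, with high probability,
\begin{equation}\label{free}
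\#\{j\le k:\ j\text{ is not free}\}<k/10\qquad\text{for all }k\le m .
\end{equation}

\emph{Step 2: the other observations have a small sum at some frequency.}
Put $\chi(t)=\int_{|x|>e^{y_n}}e^{itx}q(x)\,dx$. By Parseval's identity and the bound on $q$, $\int|\chi|^2\le Ce^{-y_n}$. Hence there is a nonrandom $t^*\in[T-3,T-2]$ with $|\chi(t^*)|\le Ce^{-y_n/2}$. The variable
\[
S_{m+1}(t^*)=\sum_{j=1}^ne^{it^*X_j}1_{\{|X_j|\le e^{y_n}\}}
\]
has variance at most $n$ and mean $n\phi_X(t^*)-n\chi(t^*)$. Since $n|\phi_X(t^*)|\le n^{1-\alpha/2+o(1)}$, it is $o_P(n^\beta)$. So $|S_{m+1}(t^*)|\le m/2$ with high probability. From now on we work on the intersection of the events of high probability found so far.

\emph{Step 3: $S_2$ comes close to zero.}
We adjust the phases one at a time, as in the classical argument for lacunary trigonometric series. Start from $t_{m+1}=t^*$ and $z_{m+1}=S_{m+1}(t^*)$. For $k=m,\ldots,2$ choose $t_k$ as follows, and put $z_k=z_{k+1}+e^{it_kX_{(k)}}$.

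If $k$ is not free, take $t_k=t_{k+1}$. If $k$ is free, take $t_k\in[t_{k+1},t_{k+1}+2\pi/|X_{(k)}|]$. On this interval $e^{itX_{(k)}}$ takes every value of modulus one. For free $k\ge3$ we can thus arrange that $|z_k|=\max(|z_{k+1}|-1,1)$.

Let $d_k=(|z_k|-1)^+$. For $k\ge3$ we have $d_k=(d_{k+1}-1)^+$ if $k$ is free, and $d_k\le d_{k+1}+1$ otherwise. Suppose that $d_3>0$, and let $k\le m$ be maximal with $d_3,\ldots,d_k>0$. By \eqref{free},
\[
d_3\le d_{k+1}-(k-2)+k/5 .
\]
Either $d_{k+1}=0$, or $k=m$ and $d_{k+1}\le m/2$. In both cases the right-hand side is negative, which is a contradiction. Hence $d_3=0$. By \eqref{free} the indices $2$ and $3$ are free. Thus $|z_3|=1$, and we can choose $t_2$ so that $z_2=0$.

At a free index, the move from $t_{k+1}$ to $t_k$ changes $S_{k+1}$ by at most $2\pi n|X_{(k+1)}|/|X_{(k)}|\le2\pi n^{-2}$. Summing these changes gives $|S_2(t_2)|\le2\pi/n$. Also $0\le t_2-t^*\le2\pi ne^{-y_n}$ and $|S_2'|\le nR$. Therefore the set $A=\{t\in[0,T]:|S_2(t)|<1\}$ satisfies
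\begin{equation}\label{Abig}
|A\cap[0,T-1]|\ge R^{-2},
\end{equation}
where $|\cdot|$ denotes Lebesgue measure.

\emph{Step 4: the winding of $\pe$.}
The entire functions $S_2(z)S_2(-z)-1$ and $S_2(z)+S_2(-z)$ equal $|S_2|^2-1$ and $2\re S_2$ on the real line. They have modulus at least one at zero and at most $n^2e^{2R|z|}$ everywhere. By Jensen's formula, their zeros cut $[0,T]$ into at most $CRT$ intervals.

Let $\Theta=\im\Log\pe$. It is a continuous argument of $S_1(t)=e^{itX_{(1)}}+S_2(t)$. On an interval where $|S_2|<1$ we have $\re(S_1e^{-itX_{(1)}})>0$, so $\Theta(t)-tX_{(1)}$ oscillates by at most $\pi$. On an interval where $|S_2|>1$ we have $\re(S_1/S_2)>0$ and $\re S_2\ne0$, so $\Theta$ oscillates by at most $2\pi$. Hence
\[
\bigl|\Theta(t)-X_{(1)}|A\cap[0,t]|\bigr|\le CRT,\qquad0\le t\le T .
\]
The real part of $\Log\pe-p$ is $\lambda\re\phi_f+\log|1+D|$. By Lemma \ref{logs}, its norm in $L^1[0,T]$ is $O_P(T^2)$. It follows that, with high probability,
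\begin{equation}\label{wind}
\sup_x|\pi\lambda f_{nh}(x)-X_{(1)}g(x)|\le R^2,\qquad g(x)=\int_0^T\sin(tx)\,|A\cap[0,t]|\,dt .
\end{equation}

\emph{Step 5: $g$ is rarely small.}
The function $w(z)=T^{-2}e^{iTz}g(z)$ is entire and bounded by one in the upper half-plane. By \eqref{Abig},
\[
|g(i)|=\int_0^T\sinh(t)\,|A\cap[0,t]|\,dt\ge R^{-2},
\]
and so $|w(i)|\ge R^{-3}$. Let $\nu$ be the standard Cauchy law, which is harmonic measure seen from $i$. Subharmonicity gives $\int\log|w|\,d\nu\ge-3\log R$. By Markov's inequality, for each fixed $K>0$,
\[
\nu\{x:|g(x)|<R^{-K}\}\le3/K .
\]

The event $E_1>C_0\log(K+3)$ has probability $p_K=(K+3)^{-C_0}$. On it, \eqref{hazard} gives $|X_{(1)}|\ge R^{K+3}$. By \eqref{wind}, with probability at least $p_K-o(1)$ we therefore have $|f_{nh}(x)|>n$ for all $x$ outside a set of $\nu$-measure at most $3/K$.

Let $B=\{x:\pr(|f_{nh}(x)|>n)\to0\}$. By dominated convergence and Fubini's theorem,
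\[
0=\lim_{n\to\infty}\ex\,\nu\{x\in B:|f_{nh}(x)|>n\}\ge p_K(\nu(B)-3/K).
\]
As $K$ is arbitrary, $B$ is a null set. For $x\notin B$, along a subsequence, $\hat f_{nh}(x)$ has an atom at $M_n$ or $-M_n$ whose mass is bounded away from zero. So it is not bounded in probability, and no affine image of it converges to a continuous law.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mean}]
Let $B_n=\{\sup_{[0,T]}|D|>1/2\}$. By Lemma \ref{maximal}, the mean of this supremum tends to zero. Changing one observation changes the supremum by at most $C\eps_n/\sqrt n$. The bounded differences inequality of \citet{mcd} thus gives $\pr(B_n)\le\exp(-c/\eps_n^2)$.

On $B_n^c$ the representation \eqref{repr} holds and $|f_{nh}|\le CT<M_n$. Since $\ex D(t)=0$ and $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$,
\[
\bigl|\ex[\log(1+D(t))1_{B_n^c}]\bigr|\le\ex[|D(t)|1_{B_n}]+\ex|D(t)|^2\le C\eps(t)\{\pr(B_n)^{1/2}+\eps_n\}.
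\]
By \eqref{decay}, the integral of this bound over $[0,T]$ is $o(h\eps_n)$. The event $B_n$ contributes at most $2M_n\pr(B_n)$ to $|\ex\hat f_{nh}(x)-f_h(x)|$, and
\[
\frac{M_n\pr(B_n)}{h\eps_n}\le C(\log n)^{3/2}\eps_n^{-1}e^{-c/\eps_n^2}\to0 .
\]
Hence $\ex\hat f_{nh}(x)-f_h(x)=o(h\eps_n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}]
The map $\Pi$ is linear over the reals, and $\Pi p=p$. Rescaling $[aT,bT]$ to $[a,b]$ shows that the coefficients of $\Pi g$ satisfy
\begin{equation}\label{proj}
|c_0|+T|c_1|+T^2|c_2|\le Ch\int_{aT}^{bT}|g(t)|\,dt .
\end{equation}
Thus $\sup_{[0,T]}|p_h-p|\le Ch\int_{aT}^{bT}|\phi_f|\to0$, by the Riemann--Lebesgue lemma. It follows that $\lambda_h\to\lambda$, that $|f_h^*|\le CT$, and that $|f_h^*-f_h|\le C\int_{aT}^{bT}|\phi_f|$. The last inequality gives the stated bound on $f_h^*-f$.

Put $\Delta=L-\psi-\log(1+D)$. Both \eqref{L1} and \eqref{L2} have the form
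\[
L(t)=\rho+\log\bigl(e^{\psi(t)-\rho}(1+D(t))\bigr),
\]
with $\rho=L(kh)$ or $\rho=\hat p(t)$. Whenever $|\im(\psi(t)-\rho)|\le\delta\le1$, we therefore have
\begin{equation}\label{branch}
|\Delta(t)|\le2\pi\,1_{\{|\arg(1+D(t))|\ge\pi-\delta\}} .
\end{equation}
The indicator vanishes if $|D(t)|<1$.

Consider first $t\le bT$. By \eqref{decay}, $T^k\eps(bT)=o(\ell_n\wedge1)$ for every $k$. Chebyshev's inequality then shows that, with high probability, $|D(kh)|\le1/2$ at all the grid points $kh\le bT$. The function $\im\psi$ is uniformly continuous. Hence, on this event, $\Delta(kh)=0$ implies
\[
|\im(\psi(t)-L(kh))|\le\pi/6+o(1)\le1,\qquad kh<t\le(k+1)h .
\]
Induction on $k$, using \eqref{branch}, shows that $\Delta$ vanishes at all these grid points and that $|\Delta|\le2\pi|D|$ on $[0,bT]$. Together with \eqref{elog} and \eqref{low} this gives
\[
\int_0^{bT}(|\Delta|+|L-\psi|)\,dt=O_P(T\eps(bT))=o_P(h(\ell_n\wedge1)).
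\]
By \eqref{proj}, the three parameter estimators are consistent and
\begin{equation}\label{phat}
\sup_{[0,T]}|\hat p-p_h|=o_P(h^2(\ell_n\wedge1)).
\end{equation}

Now let $bT<t\le T$. We have shown that $\sup_{[bT,T]}|\hat p-\psi|\convp0$. So there are numbers $\delta_n\to0$ such that, with high probability, \eqref{branch} holds on $(bT,T]$ with $\delta=\delta_n$. The sector $\{|\arg z|\ge\pi-\delta_n\}$ is a convex cone containing $-1$. If it contains $1+D(t)$, it also contains $D(t)$, and $|D(t)|\ge1$. The indicator in \eqref{branch} is consequently at most
\[
(\eps(t)\wedge1)\,(1+|\xi_n(t)|)\,1_{\{|\arg\xi_n(t)|\ge\pi-\delta_n\}} .
\]
By Lemma \ref{basic}(ii), applied to arbitrary sequences $t_n\in[bT,T]$, the probability of the last event tends to zero uniformly in $t$. The Cauchy--Schwarz inequality and \eqref{mass} now give $\int_{bT}^T|\Delta|\,dt=o_P(h\ell_n)$.

Finally,
\[
\pi\hat\lambda(\tilde f_{nh}-f_h^*)(x)=\re\int_0^Te^{-itx}\{\log(1+D)+\Delta-(\hat p-p_h)\}\,dt+\pi(\lambda_h-\hat\lambda)f_h^*(x).
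\]
By Lemma \ref{logs}, $\int_0^T|\log(1+D)|\,dt=O_P(T\ell_n)$. Combining this with \eqref{phat} and the bounds on $\Delta$, we obtain, uniformly in $x\in\mathbb R$,
\begin{equation}\label{repr2}
\tilde f_{nh}(x)-f_h^*(x)=\frac1{\pi\lambda_h}\re\int_0^Te^{-itx}\log(1+D(t))\,dt+o_P(h\ell_n).
\end{equation}
Lemma \ref{core} yields \eqref{expansion}, from which (i)--(iii) follow as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{driven}]
We have $\eps(u_n)=1/r_n$ and $u_n\eta\asymp1$. Let $T_0$ be the largest multiple of $\eta$ not exceeding $u_n$, and put $T_j=T_0+j\eta$. By \eqref{decay},
\[
\sum_{0\le k\eta\le T_2}\ex|D(k\eta)|^2\le Cr_n^{-2}\to0 .
\]
Uniformly over these grid points, therefore,
\begin{equation}\label{level}
\sqrt n\,|\pe(t)|=(1+o_P(1))\,e^{\lambda\re\phi_f(t)}/\eps(t).
\end{equation}
On $[0,u_n/2]$ we have $r_n\eps(t)\to0$ uniformly. Beyond $u_n/2$ we have $\phi_f\to0$ uniformly, while $r_n\eps(t)\le e^{-c}$ for $t\le T_0-\eta$ and $r_n\eps(T_2)\ge e^c$. Thus $1/\hat h\in\{T_0,T_1,T_2\}$ with high probability.

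Consider one of the three nonrandom sequences $T=T_j$. It has $\eps_n\asymp1/r_n\to0$. By \eqref{bias} and Theorem \ref{unknown}, $\sup|f_h^*-f|=o(h\eps_n)$. By \eqref{level} and Theorem \ref{unknown}, the value of $\hat\omega_n$ computed with this bandwidth is
\[
(1+o_P(1))\frac{h\eps_n}{\pi\lambda\sigma^2}.
\]
Linearising the logarithm in \eqref{core3} and using \eqref{repr2}, we get
\[
\frac{\tilde f_{nh}(x)-f(x)}{\hat\omega_n}=\re\frac{e^{-iTx}\xi_n(T)}{1-ihx/\sigma^2}+o_P(1),
\]
uniformly in $x\in\mathbb R$.

By Lemma \ref{basic}(ii), for fixed $x$ the right-hand side is $\re\{e^{-iT_0x}\xi_n(T_0)\}+o_P(1)$. The supremum of its modulus is $|\xi_n(T_0)|+o_P(1)$. The upper bound is immediate, and the lower bound follows by letting $x$ range over $[0,2\pi h]$. Neither approximation depends on $j$, so both hold at the random bandwidth $\hat h$. Since $\xi_n(T_0)\convd\xi$ and $|\xi|^2$ is standard exponential, the corollary follows.
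\end{proof}

\end{document}
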